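# How Long Does Blame Take? Tight Worst-Case Patience Bounds for AI-Guided Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

When AI providers instruct a large population, aggregate statistics reveal that someone has broken an agreement, but not who. Shaki, Hartman, Kraus, and Aumann (2026) proved that sufficiently patient providers can nevertheless approximate every feasible, strictly individually rational payoff in an $\epsilon$-Nash equilibrium. We determine how patient they must be. Consider their model, with exactly observed aggregates, $k\ge3$ providers, utilities in $[-1,1]$, and small $\epsilon$. In the worst case over games and targets, the horizon $1/(1-\delta)$ needed for accuracy $\epsilon$ is $\Theta(\epsilon^{-2}\log k)$. If strategies must be public, as in the original construction, it is $\Theta(\epsilon^{-2}k)$. The logarithmic lower bound holds even with a trusted mediator. It is attained without one, by strategies that use the clients' actions to agree on secret joint tests.

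## 1 Introduction

A threat of punishment works only if the offender is found while the future still matters. This becomes an issue when the strategic actors are *guidance providers*, such as large language models, that act through many clients. Observers see how the population behaved, but cannot tell whose instructions produced that behavior.

Shaki et al. (2026) introduced this setting and proved a folk theorem for it. In their construction, the providers take turns making random test moves. When a test coincides with another provider's deviation, the aggregate moves further than the tester could have moved it, and the tester is cleared.

Their theorem holds for sufficiently large discount factors $\delta$ and states no rate. For $k$ providers and accuracy $\epsilon$, its proof uses blocks of $\Omega(\epsilon^{-2}\log(1/\epsilon))$ periods and requires $k-1$ blocks to have discounted weight $O(\epsilon)$. It therefore needs a *horizon* $1/(1-\delta)$ of order at least $k\epsilon^{-3}\log(1/\epsilon)$.

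How much of this delay is unavoidable? In particular, must suspects be cleared one at a time? The answer depends on whether providers can act on private information.

**Contributions.** Throughout, provider utilities lie in $[-1,1]$ and aggregates are observed exactly. The lower bounds assume small $\epsilon$ and concern horizons of at least $1/\epsilon$.

- **A Lower Bound for All Strategies.** We give games with $k+1$ roles in which an efficient, strictly individually rational outcome cannot be sustained at horizons up to a constant times $\epsilon^{-2}\log k$, even with a mediator. This holds for all $k\ge3$ when the available fine is at most $\epsilon$, and with a constant fine when $k>\epsilon^{-3}$.
- **A Lower Bound for Public Strategies.** For each $k\ge9$ we give a single game, with $O(k^2)$ roles and a constant fine, in which public strategies fail at horizons up to a constant times $\epsilon^{-2}k$.
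- **Matching Folk Theorems.** In every game, every feasible and individually rational payoff can be $\epsilon$-approximated in an $\epsilon$-Nash equilibrium at horizon $O(\epsilon^{-2}\log k)$. Public strategies achieve this at horizon $O(\epsilon^{-2}k)$. The constants do not depend on the roles, actions, client shares, or target.

Thus the linear dependence on $k$ in the original proof is optimal for its class of strategies, and can be improved exponentially outside that class.

### 1.1 Related Work

The closest work is that of Shaki et al. (2026), from which we take the model, the test moves, and the principle of clearing a tester. Earlier folk theorems cover finite games with public monitoring (Fudenberg, Levine, and Maskin 1994) and jointly rational payoffs under deterministic monitoring (Laclau and Tomala 2017). Three other lines of research are relevant.

The first quantifies patience. For fixed finite games with imperfect public monitoring, Hörner and Takahashi (2016) obtain the tight convergence rate $(1-\delta)^{1/2}$ at strictly individually rational payoffs. Sugaya and Wolitzky (2023) show that, under noisy monitoring, private strategies do not improve this exponent. Pai, Roth, and Ullman (2014) and Sugaya and Wolitzky (2026) limit cooperation among many players, using differential privacy and channel capacity, respectively. Those impossibility results rely on exogenous noise that hides deviations. Our setting has none: every deviation from a deterministic path is noticed at once, and only its author is unknown. We obtain the joint dependence on $k$ and $\epsilon$ that this causes.

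The second studies private strategies. They can outperform public ones (Kandori and Obara 2006), and signals can generate secret correlation (Lehrer 1991; Gossner and Tomala 2007). We use this idea, with the added requirement that a group of any size must correlate in two periods while an unidentified deviator interferes.

The third studies identification. Alon et al. (2022) identify a player who departs from a random strategy when individual actions are visible. Our repeated splitting of the suspects is closer to dynamic traitor tracing (Fiat and Tassa 2001), although we have no trusted tracer. Additive masks and traps for disruptors go back to Chaum (1988), and our checksum uses the principle behind codes that detect one-directional errors (Berger 1961).

## 2 Model

We use the model of Shaki et al. (2026), in the reduced form in which they prove their folk theorem.

**Base Game and Providers.** The base game has finitely many roles $i$, with finite action sets $A_i$ and utilities $u_i$. Let $\mathcal A=\prod_iA_i$. Each role is filled by a continuum of randomly matched clients. There are $k$ providers, and provider $j$ guides a commonly known share $p_i^j$ of role $i$, where $\sum_jp_i^j=1$.

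**Meta-Actions and Utilities.** A meta-action $x^j$ specifies action frequencies $x_i^j\in\Delta(A_i)$ for each role with $p_i^j>0$. A profile $x$ determines the *aggregate* $y$ and the provider utilities:
$$y_i=\sum_jp_i^jx_i^j,\qquad U_j(x)=\sum_ip_i^j\,u_i(x_i^j,y_{-i}).$$
We normalize so that $|U_j|\le1$.

**Repeated Interaction.** After each period $t=1,2,\dots$, the aggregate is publicly observed. A strategy chooses a possibly random meta-action as a measurable function of past aggregates and the provider's own past choices. It is *public* if it depends only on past aggregates. The horizon is $H=1/(1-\delta)$, and provider $j$ receives
$$V_j=\mathbb E\sum_{t\ge1}d_tU_j(x_t),\qquad d_t=(1-\delta)\delta^{t-1}.$$
Where stated, we also allow a *mediator*: a trusted party that sees the aggregates and exchanges private messages with the providers.

**Definition 1 (Targets).** A vector $r$ is *feasible* if it lies in the convex hull of the vectors $U(x)$. Let $\mathrm{IR}_j=\min_{x^{-j}}\max_{x^j}U_j(x)$. The vector is *individually rational* if $r_j\ge\mathrm{IR}_j$ for all $j$, and *strictly* so if all these inequalities are strict.

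**Definition 2 (Required horizon).** A strategy profile *$\epsilon$-sustains* $r$ if it is an $\epsilon$-Nash equilibrium and $|V_j-r_j|\le\epsilon$ for all $j$. Let $H^*(k,\epsilon)$ be the infimum of those $H_0$ for which, in every $k$-provider game, every feasible and strictly individually rational target can be $\epsilon$-sustained at every $H\ge H_0$. Define $H^{\mathrm{pub}}(k,\epsilon)$ in the same way for profiles of public strategies. Deviations are unrestricted in both cases.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that, uniformly over $k\ge3$ and $0<\epsilon\le\epsilon_0$,*
$$H^*(k,\epsilon)=\Theta\!\left(\frac{\log k}{\epsilon^2}\right),\qquad H^{\mathrm{pub}}(k,\epsilon)=\Theta\!\left(\frac{k}{\epsilon^2}\right).$$

Section 3 gives the lower bounds and Section 4 the upper bounds. All proofs appear in the appendix. We have not optimized the constants.

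## 3 Lower Bounds

Our two games share a common structure. There are $n=k-1$ *suspects*, numbered $1,\dots,n$, and a further provider $0$.

Provider $0$ alone guides the *judge*, who accuses one suspect or accuses nobody (action $0$). Suspect $j$ alone guides *boss $j$*, a role with a single action. If the judge accuses $j$, then boss $j$ pays a fine $\eta\in(0,1]$ and every other boss receives $1$.

The remaining roles are *shared*. Each can cheat or abstain, and each suspect guides a share $1/n$ of it. The judge receives $0$ if nobody cheats and nobody is accused, and $-1$ otherwise. Unspecified payoffs are zero.

Write $\pi$ for provider $0$'s meta-action. In both games, suspect $j$ has utility
$$U_j=\pi_0f_j+\sum_{l\notin\{0,j\}}\pi_l-\eta\pi_j,\tag{1}$$
where the *loot* $f_j\in[0,1]$ is specified below.

The target is $r=0$, attained when nobody cheats or is accused. It is Pareto efficient, since every other profile hurts provider $0$. It is strictly individually rational, since $\mathrm{IR}_0=-1$ and $\mathrm{IR}_j=-\eta$. If individual meta-actions were visible, trigger strategies would sustain it exactly whenever $H\ge1+1/\eta$, for any $n$.

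Under a profile that $\epsilon$-sustains $0$, no deviation earns more than $2\epsilon$. We exhibit deviations that do. Set $c=10^{-9}$.

**Skimming.** There is one shared role, a clerk. A cheating clerk receives $n$ if nobody is accused. Thus $f_j=x^j$, the fraction of $j$'s clerks who cheat.

**Theorem 2.** *Let $n\ge2$, $0<\epsilon\le10^{-4}$, and $1/\epsilon\le H\le c\,\epsilon^{-2}\ln n$. Suppose that (a) $\eta\le\epsilon$, or (b) $n\ge\epsilon^{-3}$. Against every strategy profile of the skimming game, even with a mediator, some suspect has a deviation earning more than $2\epsilon$.*

Intuitively, a suspect obtains an alibi by being told to cheat so much that it has no room to cheat further. Alibis are profitable, so each suspect can receive one in only an $O(\epsilon)$ fraction of the periods. A deviator who cheats at random, at rate $\Theta(\epsilon)$, then differs from a phantom outside cheater by a likelihood ratio of at most $\exp(O(\epsilon^2H))$. This is too small to single out one of $n$ suspects.

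**Break-In.** There are $n^2$ shared roles, each guarding a door. To cheat is to unlock the door. If some door is unlocked and nobody is accused, every boss receives $1$. Writing $y_i$ for the frequency with which door $i$ is unlocked,
$$f_j=f(y):=1-\prod_{i=1}^{n^2}(1-y_i).$$

**Theorem 3.** *Let $n\ge8$, $\eta=1/3$, $0<\epsilon\le10^{-4}$, and $1/\epsilon\le H\le c\,\epsilon^{-2}n$. Against every profile of public strategies in the break-in game, some suspect has a deviation earning more than $2\epsilon$.*

Here a test by any suspect benefits all of them. Public strategies randomize independently, so the suspects' testing probabilities must *sum* to $O(\epsilon)$ on average. Some group of eight suspects then receives only an $O(1/n)$ share of the tests, and a member of that group can cheat $\Omega(n/\epsilon)$ times while hiding among the other seven. It must also stop in time, because even a conviction probability of order $\epsilon$ could erase its gain.

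**Conclusion.** Both theorems apply in particular to exact equilibria, and Theorem 3 covers perfect public equilibria. The second game also suggests a way around its own bound: simultaneous tests by many providers cost no more than a test by one.

## 4 Matching Folk Theorems

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every game with $k\ge2$ providers, every feasible and individually rational $r$, and every $\epsilon\in(0,1]$:*

1. *one profile of public strategies $\epsilon$-sustains $r$ at all $H\ge C\epsilon^{-2}k$;*
2. *one profile of strategies, with no mediator or correlation device, $\epsilon$-sustains $r$ at all $H\ge C\epsilon^{-2}\ln k$.*

**Proof Idea.** The providers follow a deterministic path until a deviation occurs. They then maintain a public set $S$ that always contains the deviator. Disjoint groups take turns testing, and a turn ends at the first discrepancy. A deviator therefore gains little during its own group's turn. During other turns, each deviation risks clearing the testers. No statistical test is needed.

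With single testers this takes fewer than $k$ clearings. With thirds of $S$ it takes $O(\log k)$, but each third needs a common secret schedule. It creates one by encoding masked numbers in its clients' action frequencies. Meanwhile the other two thirds play opposite extremes, so an outsider who interferes reveals a third to which it does not belong.

**Construction.** The path is supplied by a standard potential argument.

**Lemma 1.** *There are profiles $\bar x_1,\bar x_2,\dots$ such that, for all $j$ and $t$,*
$$\Big|\sum_{s\le t}\big(U_j(\bar x_s)-r_j\big)\Big|\le\frac{4\ln(2k)}{\epsilon}+\frac{\epsilon t}{8}.$$

We write $\bar x$ and $\bar y$ for the path's profile and aggregate in the current calendar period.

Let $\ell=\lceil400/\epsilon\rceil$. A *schedule* is an element of $(\{1,\dots,\ell\}\times\mathcal A)^\ell$. If its $s$-th entry has the form $(1,a)$, it calls for a *probe* at step $s$: instruct all role-$i$ clients to play $a_i$, for every $i$. Otherwise it calls for the path action. A uniform schedule thus probes independently at each step with probability $1/\ell$. Number the schedules $0,\dots,\nu-1$.

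**Strategy Profile.** The public version uses only solo epochs. The private version uses joint epochs when $|S|\ge6$ and solo epochs otherwise.

1. **Opening.** Follow the path until $y\ne\bar y$. Fix a role $i^*$ in which they differ, and set $S=\{j:p_{i^*}^j>0\}$.

2. **Epochs.** While $|S|\ge2$, play successive epochs, each with a testing group $G$. Solo epochs alternate between the two smallest members of $S$ and consist of a test. Joint epochs cycle through a fixed partition of $S$ into three parts whose sizes differ by at most one, and consist of an exchange followed by a test. To *clear* a group is to remove it from $S$. This ends the epoch, and the groups are formed anew.

3. **Exchange (two periods).** Call the other two parts $G^+$ and $G^-$. Everyone follows the path outside role $i^*$ and uses only two fixed actions $b^*,b'$ within it. Provider $j$'s *contribution* is $p_{i^*}^jx_{i^*}^j(b^*)$.

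   Number the members of $G$ as $0,\dots,g$. Let $\mu=\min_{j\in G}p_{i^*}^j$ and $\beta=(2k+1)\nu$. Member $0$ draws a uniform schedule $K$. Each member $h\ge1$ draws a uniform mask $M_h\in\{0,\dots,2k\nu-1\}$. Set
   $$v_0=\mu K\sum_{h=1}^g\beta^{-h},\qquad v_h=\mu M_h\beta^{-h}.$$
   These numbers lie in $[0,\mu]$. Each member contributes its number in the first period, and its share minus its number in the second. Members of $G^+$ contribute their full shares twice. Everyone else contributes $0$.

   If the observed two-period total exceeds $\sum_{j\in G}p_{i^*}^j+2\sum_{j\in G^+}p_{i^*}^j$, clear $G^+$. If it falls short, clear $G^-$. Otherwise, subtract the prescribed contribution of $G^+$ from the first-period total and divide by $\mu$. Let $Z_h$ be the $h$-th base-$\beta$ digit of the fractional part. Member $0$ adopts schedule $K$, and member $h$ adopts $(Z_h-M_h)\bmod\nu$.

4. **Test (at most $\ell$ periods).** Providers outside $G$ follow the path, and members of $G$ follow their schedules. A solo tester draws a fresh uniform entry at each step, so its strategy is public. In a joint test, a member who left the path at the previous step instead raises an *alarm*: it draws $x_{i^*}^j$ uniformly from $\Delta(A_{i^*})$ and follows the path in other roles.

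   The test ends after the first step with $y\ne\bar y$, or after step $\ell$. Clear $G$ if, at that step, some role $i$ and action $b$ satisfy
   $$y_i(b)<\sum_{j\notin G}p_i^j\,\bar x_i^j(b).\tag{2}$$

5. **Punishment.** Once $S=\{j\}$, the others play a minmax profile against $j$ forever, and $j$ best-responds.

## 5 Discussion and Future Work

In the worst case, and at a fixed small accuracy, the number of providers that can hold one another to an agreement grows linearly with the horizon under public strategies. Under private strategies it grows exponentially. A mediator does not improve the order of the required horizon. Restricting communication between providers therefore need not prevent them from enforcing agreements, including collusive ones.

**Precision.** The exchange reads many digits of the aggregate and so relies on the continuum model. It can be omitted if a correlation device deals the schedules in advance. We do not determine the required horizon for finite populations or noisy aggregates.

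**Restricted Games.** Our examples have a number of roles that grows with $k$. For $k\le\epsilon^{-3}$, Theorem 2 also uses a small fine. Better bounds may hold with few roles, or with few providers, private strategies, and large fines.

**Credible Punishments.** Like the original folk theorem, Theorem 4 concerns $\epsilon$-Nash equilibria. We leave open how much additional patience sequential rationality requires.

## A Omitted Proofs

In both lower bounds, let $T=\lceil H/2\rceil$. Then $T\le H$ and $\epsilon T\ge1/2$. For $t\le T$ we have $\delta^{t-1}\ge1-(t-1)/H\ge1/2$, so
$$d_t\ge\frac1{4T}\qquad(t\le T).\tag{3}$$

### A.1 Skimming: Proof of Theorem 2

Fix a strategy profile, extended arbitrarily to histories that cannot occur. Set
$$B=\lceil400\epsilon T\rceil,\qquad q=2B/T,\qquad\Lambda=(1-q)^{-2B}.$$
Then $200\le B\le402\epsilon T$ and $q\le804\epsilon<1/2$. Hence
$$\Lambda\le e^{4qB}\le\exp(1.3\cdot10^6\epsilon^2H)\le n^{1/3}.$$

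**The Phantom.** Let $\omega$ collect all randomness used by the prescribed strategies and the mediator. Given $z\in\{0,1\}^{\mathbb N}$, define the *phantom play* by running these strategies with one change. When the suspects choose $\hat x_t^1,\dots,\hat x_t^n$, the clerks' cheating frequency is announced as
$$\min\Big\{1,\ \frac1n\Big(\sum_l\hat x_t^l+\frac{z_t}2\Big)\Big\}.$$
Both $\hat x_t$ and $\pi_t$ are functions of $(\omega,z_1,\dots,z_{t-1})$. Call $j$ *saturated* at $t$ if $\hat x_t^j>1/2$.

Let $Q$ be the law of $(\omega,z)$ when the $z_t$ are independent Bernoulli$(q)$ variables, independent of $\omega$. Let $Q_s$ be the same law with $z_t$ set to zero for $t>s$.

**The Deviation.** Suspect $j$ runs its prescribed strategy, including any messages, as though it had always obeyed it. When that strategy chooses $\hat x_t^j$, the suspect actually plays $x_t^j=\hat x_t^j+z_t/2$, with $z_t$ chosen as follows.

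In each period it tosses a fresh coin with heads probability $q$. A period is *lucrative* if the coin shows heads or $j$ is saturated. Let $\tau_j$ be the earlier of $T$ and the $B$-th lucrative period, and let $s_j=B\lceil\tau_j/B\rceil$. Set $z_t=1$ exactly when $t\le s_j$, the coin shows heads, and $j$ is not saturated.

This deviation is feasible, and everyone else sees exactly the phantom play for $(\omega,z)$. Let $P_j$ be the probability law it induces.

Let $L_j$ be the event that $B$ lucrative periods occur by time $T$. The number of heads by then has mean $2B$ and variance at most $2B$. Chebyshev's inequality gives $P_j(L_j)\ge1-2/B\ge0.99$. On $L_j$,
$$\sum_{t\le\tau_j}x_t^j\ge B/2.\tag{4}$$

Up to time $s_j$, a period is lucrative exactly when $j$ is saturated or $z_t=1$. Thus, given $\omega$, both $\tau_j$ and $s_j$ are stopping times for $z$. Up to $s_j$, the conditional laws of $z_t$ under $P_j$ and $Q$ differ only in saturated periods. There are at most $2B$ of these, and each multiplies the likelihood ratio by $1/(1-q)$. So every prefix with $t\le s_j$ satisfies
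$$P_j(z_1,\dots,z_t\mid\omega)\le\Lambda\,Q(z_1,\dots,z_t).\tag{5}$$

Finally, (1) implies
$$U_j+\eta\pi_j\ge\max\Big\{x^j-\pi_j,\ \sum_{l\notin\{0,j\}}\pi_l\Big\}\ge0.\tag{6}$$

**Case (a).** Let $\rho$ be the first time at which the total accusation mass $\sum_{t\le\rho}(1-\pi_{0,t})$ reaches $B/4$. Let $E_j$ be the event that $\rho<\infty$ and more than half of this mass falls on $j$. These are disjoint sets of pairs $(\omega,z)$, so some $j$ has $Q(E_j)\le1/n$. Summing (5) over prefixes ending at $\rho$ gives
$$P_j(E_j\text{ and }\rho\le\tau_j)\le\Lambda/n\le2^{-2/3}<0.63.$$
Therefore, with probability greater than $1/3$, $L_j$ holds together with one of the following.

- We have $\rho>\tau_j$. Then (4) gives $\sum_{t\le\tau_j}(x_t^j-\pi_{j,t})\ge B/4$.
- We have $\rho\le\tau_j$ and $E_j$ fails. Then the other suspects receive accusation mass at least $B/8$ by time $\tau_j$.

In either case, (6) gives $\sum_{t\le T}(U_j(x_t)+\eta)\ge B/8$. Since $U_j+\eta$ is always nonnegative, (3) yields
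$$V_j+\eta\ge\frac{B}{96T}>4\epsilon.$$
As $\eta\le\epsilon$, we obtain $V_j>2\epsilon$.

**Case (b).** Every $s_j$ lies in $\mathcal S=\{B,2B,\dots,B\lceil T/B\rceil\}$, a set of size at most $1/\epsilon$. Since $z_t=0$ after $s_j$, (5) implies $P_j\le\Lambda\sum_{s\in\mathcal S}Q_s$ as measures on $(\omega,z)$.

Let $\Pi_j=\sum_td_t\pi_{j,t}$. For every $(\omega,z)$ we have $\sum_{j=1}^n\Pi_j\le1$. Hence $\sum_j\mathbb E_{P_j}\Pi_j\le\Lambda/\epsilon$, and some $j$ satisfies
$$\mathbb E_{P_j}\Pi_j\le n^{-2/3}/\epsilon\le\epsilon.$$
By (6), $U_j\ge x^j-2\pi_j$. Combining this with (3) and (4),
$$V_j\ge0.99\cdot\frac{B}{8T}-2\epsilon>2\epsilon.\qquad\blacksquare$$

### A.2 Break-In: Proof of Theorem 3

Fix a public profile $\sigma$, and write $h_t$ for the public history before period $t$. Set
$$\theta=60\epsilon,\qquad N=\lceil\theta T\rceil,\qquad\kappa=1/40.$$
Since $N\le2\theta T$ and $\lfloor n/8\rfloor\ge n/16$,
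$$\theta N\le7200\epsilon^2H\le\kappa^2\lfloor n/8\rfloor.\tag{7}$$

**Open and Guarded Histories.** Divide the doors into $n$ *wings* of $n$ doors each. Suspect $j$ is *saturated* in a wing if $x_i^j>1/2$ for some door $i$ of that wing. At history $h$, let $I(h)$ be the first wing minimizing the expected number of saturated suspects under $\sigma(h)$. Let $\phi_j(h)$ be the probability that $j$ is saturated in $I(h)$. Call $h$ *open* if $\sum_j\phi_j(h)\le\theta$, and *guarded* otherwise.

At a guarded history, prescribed play gives expected loot at least $\theta/4$. To see this, let $\Phi_j$ be the fraction of wings in which $j$ is saturated. Then $\sum_iy_i\ge\frac12\sum_j\Phi_j$ and $\sum_j\mathbb E\Phi_j>\theta$. The $\Phi_j$ are independent because $\sigma$ is public. Using $e^{-u/2}\le1-u/3$ on $[0,1]$,
$$\mathbb E[1-f]\le\prod_j\mathbb E\,e^{-\Phi_j/2}\le\prod_j\big(1-\mathbb E\Phi_j/3\big)\le e^{-\theta/3}\le1-\theta/4.$$

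At an open history, any suspect $j$ can *attack*. It draws from $\sigma^j(h)$ conditioned on not being saturated in $I(h)$, and adds $1/2$ at every door of that wing. The loot is then at least $1-(1-1/(2n))^n>1/3$.

**Choosing a Group.** Let $Q$ be the law of the following phantom play. Everyone follows $\sigma$, but at each of the first $N$ open histories, $1/(2n)$ is added to the announced $y_i$ for all $i\in I(h)$, with the result capped at $1$.

Over these histories, the sum of all the $\phi_j$ is at most $\theta N$. There are $\lfloor n/8\rfloor$ disjoint groups of eight suspects. By (7), one such group $G$ satisfies
$$\mathbb E_Q\sum_{\text{first }N\text{ open }h_t}\phi_G(h_t)\le\kappa^2,\qquad\text{where }\phi_G=\sum_{j\in G}\phi_j.\tag{8}$$

**The Deviation.** Draw the deviator $J$ uniformly from $G$. It attacks at every open history before a time $\tau$, and otherwise follows $\sigma^J$. Let $w_t$ be the posterior distribution of $J$ given $h_t$. Define $\tau$ as the first $t$ at which one of the following holds:

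1. $t=T+1$, or $N$ of $h_1,\dots,h_{t-1}$ are open;
2. $\sum_{s\le t:\,h_s\text{ open}}\phi_G(h_s)>\kappa$;
3. $\max_jw_t(j)>1/4$.

The posterior $w_t$ depends only on behavior before $t$. Fixing a version of it at each step therefore defines $\tau$ recursively as a function of the public history. Let $P_j$ be the law given $J=j$, and let $P$ be the overall law. It suffices to show that $J$'s expected payoff exceeds $2\epsilon$.

**The Attack Usually Runs Its Course.** Couple $Q$ with the eight laws $P_j$ by using the same prescribed draws, except that an attacker redraws from its conditional law when its draw is saturated. The nine histories agree through $h_\tau$ unless, in the phantom play, a member of $G$ is saturated in $I(h_t)$ at an open history with $t<\tau$. By stopping rule 2 and a union bound, this has probability at most $\kappa$. Thus the laws of $h_\tau$ under $Q$, $P$, and the $P_j$ are pairwise within $\kappa$ in total variation.

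By (8) and Markov's inequality, the $Q$-probability that rule 2 holds at $\tau$ while rule 1 does not is at most $\kappa$. Its $P$-probability is therefore at most $2\kappa$.

Let $F_j$ be the event that $j$ is the first index with $w_\tau(j)>1/4$, and let $F=\bigcup_jF_j$. Then
$$\frac{P(F)}4\le\sum_{j\in G}P(F_j,\,J=j)=\frac18\sum_{j\in G}P_j(F_j)\le\frac{P(F)}8+\kappa.$$
So $P(F)\le8\kappa$. Consequently, rule 1 holds at $\tau$ with probability at least $1-10\kappa=3/4$.

**The Deviator Is Rarely Singled Out.** Define the convex function
$$\psi(w)=\max\{0,\ 2\max_jw(j)-1\}\in[0,1].$$
Consider an open history $h_t$ with $t<\tau$. Let $X$ be the profile drawn in that period, before the attacker adds $1/2$. Given $J=j$, its density relative to the prescribed product law is $\mathbf 1\{j\text{ unsaturated}\}/(1-\phi_j)$. An observer of $X$ would therefore hold the posterior
$$\tilde w(j)\ \propto\ w_t(j)\,\frac{\mathbf 1\{j\text{ unsaturated}\}}{1-\phi_j}.$$
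Each weight on the right is at most $3/8$, because $w_t(j)\le1/4$ and $\phi_j\le\theta\le1/3$. If at most one member of $G$ is saturated, the weights sum to at least $3/4$, and so $\psi(\tilde w)=0$. By independence given $J$, two or more members are saturated with probability at most $\phi_G^2/2\le\theta\phi_G/2$.

The aggregate is the same function of $X$ whichever suspect attacks. Hence $w_{t+1}=\mathbb E[\tilde w\mid h_{t+1}]$, and Jensen's inequality gives
$$\mathbb E[\psi(w_{t+1})\mid h_t]\le\theta\,\phi_G(h_t)/2.$$
The posterior changes only in attack periods. Moreover, $\psi(w_t)=0$ for $t=1$ and for all $t<\tau$. Summing over attack periods and applying stopping rule 2, we obtain
$$\mathbb E\,\psi(w_t)\le\mathbb E\,\psi(w_\tau)\le\theta\kappa/2\qquad\text{for every }t.\tag{9}$$

**Payoffs.** Let $g_t=1/3$ in attack periods, $g_t=\theta/4$ at guarded histories, and $g_t=0$ otherwise. Given $h_t$, the judge's choice is independent of $J$ and of the suspects' current choices. If nobody is accused, the deviator expects at least $g_t$. If suspect $l$ is accused, it expects
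$$1-\tfrac43w_t(l)\ge\tfrac13-\tfrac23\psi(w_t).$$
Since $g_t\le1/3$, it follows that $\mathbb E[U_J(x_t)\mid h_t]\ge g_t-\frac23\psi(w_t)$.

If rule 1 holds at $\tau$, then either $N$ attacks occurred by time $T$, or every period up to $T$ was guarded or attacked. In both cases $\sum_{t\le T}g_t\ge\theta T/4$. By (3) and (9), the deviator's expected payoff is at least
$$\frac34\cdot\frac\theta{16}-\frac{\theta\kappa}3=\Big(\frac3{64}-\frac1{120}\Big)\theta>\frac\theta{30}=2\epsilon.\qquad\blacksquare$$

### A.3 The Folk Theorems

**Proof of Lemma 1.** Write $r=\mathbb E\,U(X)$ for a finitely supported random profile $X$, and let $\lambda=\epsilon/4$. By Hoeffding's lemma, $\mathbb E\,e^{\pm\lambda(U_j(X)-r_j)}\le e^{\lambda^2/2}$. Let $D_{j,t}$ be the sum in the statement. Drawing the next profile as $X$ multiplies $\sum_j\cosh(\lambda D_{j,t})$ by at most $e^{\lambda^2/2}$ in expectation, so some deterministic choice does at least as well. Inductively,
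$$\tfrac12e^{\lambda|D_{j,t}|}\le ke^{\lambda^2t/2}.$$
Taking logarithms proves the claim. $\blacksquare$

Now fix a deviator $o$. By conditioning on its randomness, we may assume that its strategy is a deterministic function of the public history.

**Lemma 2.** *The set $S$ always contains $o$.*

*Proof.* The first discrepancy is caused by $o$, so $p_{i^*}^o>0$. In an exchange, a deviator in $G^+$ cannot raise the total, and a deviator in $G^-$ cannot lower it. In a test with $o\in G$, everyone outside $G$ follows the path, so (2) cannot hold. $\blacksquare$

Call an epoch *innocent* if $o\notin G$, and *full* if its test reaches step $\ell$.

**Lemma 3.** *Conditional on the history at the start of an innocent epoch,*
$$12\ell\,\Pr(\text{it clears a group})+6\Pr(\text{it is full})\ge1.$$

*Proof.* First suppose that a test begins with all members of $G$ holding the same schedule, uniformly distributed given the public history. With probability $(1-1/\ell)^{\ell-1}>1/3$, this schedule has no probe before step $\ell$. Let $D$ be the first step at which $o$ would leave the path if all earlier aggregates in the test matched it.

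If there is no such $D\le\ell$, the epoch is full with probability at least $1/3$.

Otherwise, at step $D$ the deviator chooses $x_i^o(b)<\bar x_i^o(b)$ for some $i$ and $b$, where $p_i^o>0$ and $|A_i|\ge2$. With probability at least $\frac13\cdot\frac1\ell\cdot\frac12$, the first probe occurs at step $D$ and has $a_i\ne b$. Then $G$ puts no mass on $b$, so (2) holds. In both cases,
$$6\ell\,\Pr(\text{clears})+3\Pr(\text{full})\ge1.\tag{10}$$
This covers solo epochs.

In a joint epoch, the first-period contributions of $G$ sum to $\mu\sum_{h=1}^g(K+M_h)\beta^{-h}$, and each $K+M_h$ is less than $\beta$. Given the earlier history, the vector $W=(K+M_h)_h$ determines both aggregates of the exchange, including the deviator's response to the first.

Call $W$ *good* if all its entries lie in $[\nu-1,\,2k\nu-1]$. Each entry falls outside this interval with probability $(\nu-1)/(2k\nu)$, so $W$ is good with probability at least $1/2$. Given a good $W$, every value of $K$ is consistent with exactly one vector of masks. Hence $K$ remains uniform.

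Condition on a good $W$. The deviator lies in $G^+$ or $G^-$, so its changes to the two contributions cannot have opposite signs. If it changes either one, a group is cleared and (10) holds trivially. Otherwise $Z_h=K+M_h$ for every $h$, all members adopt $K$, and (10) holds by the first part of the proof. Averaging over $W$ proves the lemma. $\blacksquare$

Let $R=k$ in the public version and $R=\log_{4/3}k+4$ in the private version. The set $S$ takes at most $R$ values of size at least two. Indeed, a solo clearing removes one member, and a joint clearing removes at least $\lfloor|S|/3\rfloor\ge|S|/4$ members.

Call a period *irregular* if it precedes punishment and the profile played differs from the path.

**Lemma 4.** *The expected number of irregular periods up to time $t$ is at most $100\ell R+48t/\ell$.*

*Proof.* Among the epochs that start by time $t$, at most $R$ clear a group and at most $t/\ell+1$ are full. Summing Lemma 3, the expected number of innocent ones is at most $12\ell R+6t/\ell+6$.

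While $S$ is unchanged, consecutive epochs have disjoint testing groups. Non-innocent epochs therefore outnumber innocent ones by at most $R$. The expected number of epochs starting by time $t$ is thus at most
$$24\ell R+12t/\ell+12+R.$$

Consider an irregular step of a test other than its last step. Its aggregate matches the path, so at least two providers left the path. One of them is a member of $G$ other than $o$. In a joint test, that member's alarm makes the next step the last almost surely, since its draw is atomless and independent of the other current choices. In a solo test, the step is a probe by an obedient tester, and the expected number of such probes is at most one.

Adding the last step and the exchange, each epoch has at most four irregular periods in conditional expectation. The opening contributes one more. Since $\ell\ge400$, the stated bound follows. $\blacksquare$

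**Proof of Theorem 4.** Summation by parts shows that a bounded sequence with $\sum_{s\le t}\xi_s\le a+bt$ for all $t$ satisfies
$$\sum_td_t\xi_t=(1-\delta)\sum_td_t\sum_{s\le t}\xi_s\le\frac aH+b.\tag{11}$$
Let $H\ge10^6R/\epsilon^2$, and note that $\ln(2k)\le R$. Without deviations, the path is followed forever. Lemma 1 and (11) then give $|V_j-r_j|\le\epsilon/4$ for all $j$.

Under a deviation, an irregular period gives $o$ at most $2$ more than the path, and a punishment period gives it at most $\mathrm{IR}_o\le r_o$. Apply Lemma 1 to the periods up to $t$ that precede punishment, and then apply Lemma 4:
$$\mathbb E\sum_{s\le t}\big(U_o(x_s)-r_o\big)\le\frac{4R}\epsilon+200\ell R+\Big(\frac\epsilon8+\frac{96}\ell\Big)t.$$
Since $400/\epsilon\le\ell\le401/\epsilon$, (11) bounds the deviator's payoff by
$$r_o+\frac{80204\,R}{\epsilon H}+\frac{3\epsilon}8\le r_o+\frac\epsilon2.$$
The gain from deviating is therefore at most $3\epsilon/4$. Neither profile depends on $\delta$, and the two values of $R$ give the two claims. $\blacksquare$

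**Proof of Theorem 1.** The upper bounds follow from Theorem 4. For the lower bounds, take $\epsilon_0=c\ln2$ and $n=k-1$, so that the horizon ranges in Theorems 2 and 3 are nonempty. Theorem 2(a), with $\eta=\epsilon$, gives $H^*(k,\epsilon)\ge c\,\epsilon^{-2}\ln(k-1)$. For $k\ge9$, Theorem 3 gives $H^{\mathrm{pub}}(k,\epsilon)\ge c\,\epsilon^{-2}(k-1)$. For $3\le k\le8$, the public lower bound follows from $H^{\mathrm{pub}}\ge H^*$. $\blacksquare$
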